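# ON NECESSARY AND SUFFICIENT CONDITIONS FOR ALMOST LINEARITY OF LOW DIMENSIONAL PROJECTIONS

Claude

*Autonomous unpublished manuscript*

Let $\mathbf x$ be a standardized $p$-dimensional random vector whose norm is of order $\sqrt p$ outside a negligible tail. We determine exactly when the regression of $\mathbf x$ on a random $k$-dimensional projection becomes linear as $p\to\infty$. Here $k$ is fixed, and nonlinearity is measured in mean square over bounded values of the projection. No density is assumed. The projection may be observed exactly or through slices of any vanishing width.

The answer involves the *conditional twin*, two observations that share the same projection. Up to constants, the average nonlinearity is $p$ times the probability that the twins are close. It tends to zero if and only if this probability is $o(1/p)$, two independent observations are nearly orthogonal except with probability $o(1/p)$, and the first two moments of $\mathbf x$ given its norm are asymptotically spherical. If linearity is required for every fixed $k$, the first condition becomes an explicit bound on the masses of small balls.

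The orthogonality condition does not follow from the hypotheses of Hall and Li's Theorem 3.2, and a normal mixture shows that this theorem is false as printed. On the other hand, almost linearity extends far into the discrete case. For independent, identically distributed coordinates with finitely many values and entropy $H$, it holds until the slices have volume about $e^{-pH}$. Beyond that point the slice determines $\mathbf x$ with high probability.

*Key words and phrases.* Projections, linearity condition, sliced inverse regression, discrete predictors, small ball probabilities, entropy.

## 1. Introduction and summary of main results

Least squares under a misspecified link [Li and Duan (1989)] and sliced inverse regression [SIR; Li (1991)] both assume that the regression of the predictor on the relevant projections is linear. Only elliptical distributions have this property for all projections [Eaton (1986)]. The usual defense of the assumption is the theorem of Hall and Li (1993), according to which it holds approximately for most projections in high dimension. This paper identifies the distributions for which that is true.

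For each $p$, let $\mathbf x\in R^p$ have law $\mu$, and put $s=\|\mathbf x\|^2/p$. We assume that

$$E\mathbf x=0,\qquad \operatorname{cov}\mathbf x=I, \tag{1.1}$$

and that, for some constants $0<a<b$,

$$E\big(p+\|\mathbf x\|^2;\ s\notin[a,b]\big)\to0. \tag{1.2}$$

All limits are as $p\to\infty$. Condition (1.2) holds if $E(s-1)^4=o(1/p)$, but it does not require $s$ to concentrate.

Fix $k$. Let $B$ be a $p\times k$ matrix of independent $N(0,1/p)$ entries, independent of $\mathbf x$. Let $\delta=\delta_p\ge0$ tend to zero. If $\delta>0$, put $\mathbf t=\delta\lfloor B'\mathbf x/\delta\rfloor$, which records the cube of side $\delta$ containing $B'\mathbf x$. If $\delta=0$, put $\mathbf t=B'\mathbf x$. Define

$$\mathbf m=E(\mathbf x\mid B,\mathbf t),\qquad N(M)=E\big(\|\mathbf m-B\mathbf t\|^2;\ \|\mathbf t\|\le M\big).$$

We say that *almost linearity* holds if $N(M)\to0$ for every $M>0$.

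For $\delta=0$, this says that the unweighted average of Hall and Li's measure of nonlinearity vanishes. Indeed, $\tilde B=B(B'B)^{-1/2}$ is a uniformly distributed orthonormal frame, and their measure is $\|\mathbf m\|^2-\|\tilde B'\mathbf x\|^2=\|\mathbf m-\tilde B\tilde B'\mathbf x\|^2$. Since $B'B-I$ tends to zero with exponentially small tails, $B$ and $\tilde B$ lead to the same definition. Hall and Li regarded the unweighted average as the natural quantity, but could treat only a version weighted by the squared density of the projection.

For two points $\mathbf x_1,\mathbf x_2$, let $\theta$ be their angle, and put

$$r=\mathbf x_1'\mathbf x_2/p,\qquad d=\|\mathbf x_1-\mathbf x_2\|/\sqrt p .$$

Unless stated otherwise, the points are independent copies of $\mathbf x$. Call two points *close* if $d\le\sqrt a/2$. Let $\mathbf x^*$ be a conditionally independent copy of $\mathbf x$ given $(B,\mathbf t)$. We call $(\mathbf x,\mathbf x^*)$ the *conditional twin*, and set

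$$W(M)=P\big(\mathbf x\text{ and }\mathbf x^*\text{ are close},\ \|\mathbf t\|\le M\big).$$

Our first result (Theorem 2.1) is that, under (1.1) and (1.2) alone, $1+N(M)$ and $1+pW(M)$ are within constant factors of each other.

The main result (Theorem 3.1) is that, under (1.1) and (1.2), almost linearity holds if and only if the following conditions on the angle, the radius and the twin all hold.

**(A)** For every $c>0$, $\ pP(|\cos\theta|>c)\to0$.

**(R)** For every bounded continuous $\psi$,
$$\|E\mathbf x\psi(s)\|\to0,\qquad p^{-1}\|E(\mathbf x\mathbf x'-sI)\psi(s)\|_F^2\to0 .$$

**(T)** For every $M$, $\ pW(M)\to0$.

Here $\|\cdot\|_F$ is the Frobenius norm. Condition (R) is automatic when $s\to1$ in probability.

Only (T) depends on $k$ and $\delta$, and it has a geometric meaning. Let $\mu(\mathbf x,\rho)$ be the mass of the closed ball of radius $\rho\sqrt p$ about $\mathbf x$. Put $c_0=\sqrt a/20$ and

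$$D_k(\mathbf x)=\sup\{\rho^{-k}\mu(\mathbf x,\rho):\ \delta\le\rho\le c_0,\ \rho>0\}.$$

Then almost linearity holds for every fixed $k$ if and only if (A) and (R) hold and

$$pE\min\{1,D_k(\mathbf x)\}\to0 \tag{1.3}$$

for every $k$ (Corollary 3.1). For a single $k$, condition (1.3) is necessary, but it cannot replace (T); see Example 4.2.

Earlier results give sufficient conditions and assume a density. Leeb (2013) added conditional variances to the work of Hall and Li. Steinberger and Leeb (2018) obtained explicit bounds and allowed $k=o(\log p)$. We do not treat variances or growing $k$. For the approximate normality of projections studied by Diaconis and Freedman (1984), necessary and sufficient conditions are due to Dümbgen and Del Conte-Zerial (2013). There, near orthogonality may fail with probability $o(1)$. Condition (A) shows that linearity requires $o(1/p)$.

Our starting point is Hall and Li's computation with two independent copies. Similar second moment identities underlie the potential theoretic approach to Marstrand's projection theorem [Kaufman (1968), Mattila (1995)] and the bounds of Reeves (2017). Conditionally independent copies are also a standard device in Bayesian inference. The difficulty is that the second moment may be infinite, or dominated by rare slices, even when almost linearity holds. We therefore apply the identity only to kernels that vanish on close pairs. Lemma 2.3 recovers the contribution of the close pairs from the positivity of such kernels.

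### 1.1. Impact on data analysis

SIR with coarse slices uses vectors of the form $E\{\mathbf xg(B'\mathbf x)\mid B\}$. Under (1.1) and (1.2), these approach the span of $B$ for all smooth, compactly supported $g$ exactly when (A) and (R) hold (Remark 3.1). Smoothness of $\mu$ plays no part.

High dimension alone does not guarantee (A). Consider the signed coding of two factors with many levels,

$$\mathbf x=\sqrt{p/2}\,(\pm\mathbf e_i\pm\mathbf e_j),$$

with random signs and a random pair of distinct coordinate vectors. Two observations share exactly one level with probability about $4/p$, and then $|\cos\theta|=1/2$. So SIR is biased for some links, although (1.1) holds and the norm is constant. Under (1.1) and (1.2), condition (A) is equivalent to $pE\cos^4\theta\to0$. This quantity can be estimated by averaging over pairs of observations.

Discrete predictors raise a different issue. For them $B'\mathbf x$ almost surely determines $\mathbf x$, so the exact regression is as nonlinear as it can be. Section 5 finds the resolution at which this matters. For independent fair signs, almost linearity holds if and only if $2^p\delta^k/p\to\infty$.

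## 2. General strategy

Fix $M$, and write $N$ and $W$ for $N(M)$ and $W(M)$. The letter $C$ denotes constants that depend only on $a,b,k,M$. Put

$$N^*=E\big(\mathbf x'\mathbf x^*;\ \mathbf x\text{ and }\mathbf x^*\text{ are close},\ \|\mathbf t\|\le M\big).$$

### 2.1. Two reductions

The following lemma is proved in Appendix A.

**LEMMA 2.1.** *Assume* (1.1) *and* (1.2). *Each of the following operations changes $N^{1/2}$, $pW$ and $N^*$ by $o(1)$.*

(i) *Replace $\mu$ by its conditional law given $a\le s\le b$.*

(ii) *After* (i), *if $\delta=0$, replace $\delta$ by a suitable small positive number and slightly increase the radius in the definition of closeness. Both changes may depend on $p$.*

*Operation* (i) *does not affect* (A), (R), *or the convergence of $\|\mathbf m-B\mathbf t\|$ to zero in probability.*

In the proofs we may therefore replace (1.1) and (1.2) by

$$a\le s\le b,\qquad E\mathbf x\mathbf x'\le2I,\qquad 0<\delta\le1, \tag{2.1}$$

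with a radius of closeness between $\sqrt a/2$ and $\sqrt a$. Close pairs then satisfy $a/2\le r\le b$. Moreover, for every real random variable $Z$,

$$\|E\mathbf xZ\|^2\le2EZ^2,\qquad pEr^2=p^{-1}\|E\mathbf x\mathbf x'\|_F^2\le4. \tag{2.2}$$

By the second bound, (A) is equivalent to $pE|r|^3\to0$, and also to $pEr^4\to0$.

### 2.2. The conditional twin

Assume (2.1). Sums over $t$ run over the points of $\delta Z^k$ with $\|t\|\le M$. Let $I_t=t+[0,\delta)^k$ and $\pi_t=P(\mathbf t=t)$. Given $\mathbf x$, the vector $B'\mathbf x$ has the $N(0,sI_k)$ density $\phi_s$. Hence $C^{-1}\delta^k\le\pi_t\le C\delta^k$. Define

$$h(B,t)=P(\mathbf t=t\mid B)/\pi_t,\qquad \mathsf E Z=\sum_t\pi_t\,EZ(B,t).$$

Thus $\mathsf E$ treats $B$ and $\mathbf t$ as independent, and $h$ restores their dependence:

$$E\{Z(B,\mathbf t);\|\mathbf t\|\le M\}=\mathsf E hZ,\qquad \mathsf Eh=\mathsf E1\le1 .$$

For a function $\kappa$ of two points, write $\langle\kappa\rangle=E\{\kappa(\mathbf x,\mathbf x^*)\mid B,\mathbf t=t\}$. When $h=0$, take the conditional law of $\mathbf x$ to be $\mu$. Let $\chi$ be the indicator of closeness, and let $w=\langle\chi\rangle$. Then $W=\mathsf Ehw$ and $\langle r\rangle=\|\mathbf m\|^2/p$. Since $\|B'\mathbf m-\mathbf t\|\le\sqrt k\,\delta$ and $E\|B'B-I\|\to0$,

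$$N=\mathsf Eh\|\mathbf m\|^2-\mathsf E\|t\|^2+o(1). \tag{2.3}$$

With weight $h^2$ in place of $h$, Fubini's theorem gives the analogue of Hall and Li's identity:

$$\mathsf Eh^2\langle\kappa\rangle=E\kappa(\mathbf x_1,\mathbf x_2)Q,\qquad Q=\sum_t\pi_t^{-1}P(B'\mathbf x_1\in I_t,\ B'\mathbf x_2\in I_t\mid\mathbf x_1,\mathbf x_2). \tag{2.4}$$

To expand $Q$, put

$$\alpha_t(s)=\pi_t^{-1}\int_{I_t}\phi_s(v)\,dv,\qquad \gamma_t(s)=\pi_t^{-1}\int_{I_t}s^{-1}v\,\phi_s(v)\,dv .$$

These functions are bounded and Lipschitz on $[a,b]$, uniformly in $t$, $\delta$ and $p$. They satisfy $E\alpha_t(s)=1$ and $Es\gamma_t(s)=t+O(\delta)$. With $s_i=\|\mathbf x_i\|^2/p$, let

$$Q_0=\sum_t\pi_t\alpha_t(s_1)\alpha_t(s_2),\qquad Q_1=\sum_t\pi_t\gamma_t(s_1)'\gamma_t(s_2).$$

**LEMMA 2.2.** *Under* (2.1), *$Q\le C(d\vee\delta)^{-k}$. If $|r|\le a/4$, then $|Q-Q_0-rQ_1|\le Cr^2$.*

**PROOF.** For any two points, $B'(\mathbf x_1-\mathbf x_2)$ is $N(0,d^2I_k)$. Therefore

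$$P(\text{both project into the same cube}\mid\mathbf x_1,\mathbf x_2)\le C\delta^k(d\vee\delta)^{-k}. \tag{2.5}$$

This gives the first bound.

If $|r|\le a/4$, the covariance matrix of $(B'\mathbf x_1,B'\mathbf x_2)$ is at least $(3a/4)I$. The joint density at $(v_1,v_2)$ then has a bounded second derivative in $r$. At $r=0$ it equals $\phi_{s_1}(v_1)\phi_{s_2}(v_2)$, and its first derivative is this product times $v_1'v_2/(s_1s_2)$. Integrate Taylor's formula over $I_t\times I_t$, divide by $\pi_t$, and sum over the $O(\delta^{-k})$ values of $t$. □

Writing $\gamma_{tl}$ for the coordinates of $\gamma_t$, we have

$$\begin{aligned}EQ_0&=\mathsf E1,&\qquad pErQ_0&=\sum_t\pi_t\|E\mathbf x\alpha_t(s)\|^2,\\ pErQ_1&=\sum_{t,l}\pi_t\|E\mathbf x\gamma_{tl}(s)\|^2,&\qquad pEr^2Q_1&=p^{-1}\sum_{t,l}\pi_t\|E\mathbf x\mathbf x'\gamma_{tl}(s)\|_F^2 .\end{aligned} \tag{2.6}$$

Call $\kappa$ *admissible* if $0\le\kappa\le C$, if $\kappa$ vanishes on close pairs, and if $\kappa=1+\lambda r$ whenever $|r|\le a/4$, for some $|\lambda|\le C$. The next lemma passes from the weight $h^2$ to the weight $h$.

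**LEMMA 2.3.** *Assume* (2.1). *Let $\kappa$ be admissible, and suppose that $\langle\kappa\rangle\ge1-Y+Z$, where $Y\ge0$ and $0\le Z\le1$ are functions of $(B,t)$. Put $y=\min(Y,1)$. Then*

$$\mathsf E\big\{hZ+(h-1)^21(h\le4)+h^2(1-y)1(h>4)\big\}\le C\big(p^{-1}+\mathsf EhY\big).$$

**PROOF.** For all pairs,

$$|\kappa Q-Q_0-r(\lambda Q_0+Q_1)|\le Cr^2 .$$

For $|r|\le a/4$ this follows from Lemma 2.2. For other pairs every term on the left is bounded, because $Q\le C$ wherever $\kappa\ne0$. By (2.2), (2.4) and (2.6),

$$\mathsf Eh^2\langle\kappa\rangle\le\mathsf E1+C/p .$$

Since $\kappa\ge0$, we have $\langle\kappa\rangle\ge1-y+Z1(y<1)$. Using $\mathsf Eh=\mathsf E1$, we obtain

$$\mathsf E\{h^2(1-y)-2h+1+4hy\}+\mathsf Eh^2Z1(y<1)\le C/p+4\mathsf Ehy .$$

For $h\le4$, the expression in braces is at least $(h-1)^2$. For $h>4$, it is at least $(1-y)(h^2-2h)\ge h^2(1-y)/2$. It remains to note that

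$$hZ\le hy+2h^2Z1(y<1)+2(h-1)^21(h\le4).$$

The three terms on the right cover, respectively, the cases $y=1$; $y<1$ and $h\ge1/2$; and $h<1/2$. □

**THEOREM 2.1.** *Under* (1.1) *and* (1.2), *for fixed $k$ and $M$, for $\delta\to0$ and all large $p$,*

$$C^{-1}(1+pW)\le1+N\le C(1+pW).$$

**PROOF.** Assume (2.1). The kernel $(1-4r/a)_+$ is admissible and is at least $1-4r/a+\chi$. Lemma 2.3, with $Y=4\|\mathbf m\|^2/(ap)$ and $Z=w$, gives

$$pW\le C(1+\mathsf Eh\|\mathbf m\|^2).$$

The kernel $(1+r/b)(1-\chi)$ is admissible and is at least $1-2\chi+r/b$. The lemma, with $Y=2w$ and $Z=\|\mathbf m\|^2/(bp)$, gives

$$\mathsf Eh\|\mathbf m\|^2\le C(1+pW).$$

Now use (2.3). □

A third choice, $\kappa=1-\chi$ with $Y=w$ and $Z=0$, gives

$$\mathsf E\big\{(h-1)^21(h\le4)+h^2(1-w)1(h>4)\big\}\le C(p^{-1}+W). \tag{2.7}$$

**REMARK 2.1.** For $h>4$ we have $h\le h^2(1-w)+hw$. Hence (2.7) and Theorem 2.1 imply

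$$\mathsf E|h-1|\le C\{(1+N)/p\}^{1/2},$$

however small $\delta$ is. Thus bounded nonlinearity forces the law of a typical projection to be within $O(p^{-1/2})$ of a normal scale mixture, in total variation on bounded sets.

## 3. Conditions on the distribution of x

Theorem 2.1 does not distinguish $N=O(1)$ from $N=o(1)$. That distinction is where (A) and (R) enter.

### 3.1. The angle and the radius

For a smooth, compactly supported function $g$ on $R^k$, put

$$\Theta_g=E\{\mathbf xg(B'\mathbf x)\mid B\}.$$

**LEMMA 3.1.** *Assume* (1.1) *and* (1.2). *If $\|\mathbf m-B\mathbf t\|\to0$ in probability, then for every such $g$,*

$$\operatorname{dist}(\Theta_g,\operatorname{span}B)\to0\quad\text{in probability}. \tag{3.1}$$

*If* (3.1) *holds for every such $g$, then* (A) *and* (R) *hold.*

**PROOF.** Choose $\epsilon_p\to0$ so that the event $G=\{\|\mathbf m-B\mathbf t\|\le\epsilon_p\}$ has probability tending to one. By the first bound in (2.2), applied conditionally on $B$, replacing $g(B'\mathbf x)$ by $g(\mathbf t)1_G$ changes $\Theta_g$ by $o(1)$ in mean square. The resulting vector is $E\{\mathbf mg(\mathbf t)1_G\mid B\}$, which is within $\epsilon_p\|g\|_\infty$ of the span of $B$. This proves (3.1).

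Now assume (3.1). The same bound shows that operation (i) of Lemma 2.1 preserves it, so we may take $a\le s\le b$. Let

$$\tau=E\{B'\mathbf x\,g(B'\mathbf x)\}=E(B'\Theta_g).$$

By Mehler's formula, the correlation between a function of $B'\mathbf x_1$ and a function of $B'\mathbf x_2$ is at most $|\cos\theta|$ in absolute value. Since $E|\cos\theta|\to0$ by (2.2), we get $B'\Theta_g-\tau\to0$ in probability. Together with $B'B\to I$ and (3.1), this shows that $F=\Theta_g-B\tau$ tends to zero in probability. As $\Theta_g$ and $\tau$ are bounded, $E\|F\|^2\to0$.

Let $\nabla$ denote differentiation with respect to $\sqrt p$ times the first column of $B$, which is a standard normal vector. Bessel's inequality for Hermite polynomials gives $\|E\nabla^jF\|_F^2\le j!\,E\|F\|^2$. Put

$$\psi_j(s)=\int\partial_1^jg(v)\,\phi_s(v)\,dv .$$

Then $E\nabla^j\Theta_g=p^{-j/2}E\{\mathbf x^{\otimes(j+1)}\psi_j(s)\}$. Integration by parts gives $\tau_1=Es\psi_1(s)$. Taking $j=0,1,3$, we find that

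$$\|E\mathbf x\psi_0(s)\|^2,\qquad p^{-1}\|E(\mathbf x\mathbf x'-sI)\psi_1(s)\|_F^2,\qquad pEr^4\psi_3(s_1)\psi_3(s_2) \tag{3.2}$$

all tend to zero.

Each expression in (3.2) is the square of a seminorm of $\psi_j$. Each seminorm is bounded by $C\|\psi_j\|_\infty$, uniformly in $p$.

For each $j$, the functions $\psi_j$ are dense in $C[a,b]$ as $g$ varies. Indeed, if a signed measure $\nu$ annihilates all of them, then $\partial_1^j\int\phi_s\,\nu(ds)=0$. Taking Fourier transforms gives $\int e^{-su}\nu(ds)=0$ for all $u>0$, so $\nu=0$.

Thus the expressions in (3.2) tend to zero for arbitrary continuous $\psi_0,\psi_1,\psi_3$. The first two give (R). The third, with $\psi_3=1$, gives (A). □

### 3.2. Convergence in mean square

Once (A) and (R) hold, all the remaining nonlinearity comes from close twins.

**LEMMA 3.2.** *Assume* (1.1), (1.2), (A) *and* (R). *If $pW=O(1)$, then $N=N^*+o(1)$.*

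**PROOF.** Assume (2.1). Write $\|\mathbf m\|^2=u+z$, where

$$u=p\langle r\chi\rangle\ge0,\qquad z=p\langle r(1-\chi)\rangle .$$

Since $N^*=\mathsf Ehu$, it suffices by (2.3) to show that $\mathsf Ehz=\mathsf E\|t\|^2+o(1)$.

Lemma 2.2 gives $|r(1-\chi)Q-rQ_0-r^2Q_1|\le C|r|^3$. Hence, by (2.4) and (A),

$$\mathsf Eh^2z=pErQ_0+pEr^2Q_1+o(1).$$

The convergence in (R) is uniform over compact subsets of $C[a,b]$, because the seminorms involved are uniformly bounded. It is therefore uniform over the functions $\alpha_t$ and $\gamma_{tl}$. From (2.6) and $Es\gamma_t(s)=t+O(\delta)$, we obtain

$$\mathsf Eh^2z=\mathsf E\|t\|^2+o(1).$$

It remains to prove that $\mathsf E|h^2-h||z|\to0$.

Fix $\eta\in(0,1)$, and let $S=\{|h-1|>\eta\}$. By Theorem 2.1, the contribution from the complement of $S$ is at most

$$\eta\,\mathsf Eh(\|\mathbf m\|^2+u)\le C\eta(1+pW).$$

For the contribution from $S$, use (2.7) and the inequality $1\le h^2(1-w)+hw$, valid for $h>4$. They give

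$$\mathsf E1_S\{1+h^2(1-w)\}=O(1/p).$$

Hölder's inequality gives $|z|\le p\langle r^4(1-\chi)\rangle^{1/4}(1-w)^{3/4}$. Also $(h^{1/2}|h-1|)^{4/3}\le1+h^2$. A second application of Hölder's inequality yields

$$\mathsf E1_S|h^2-h||z|\le\big[p\,\mathsf Eh^2\langle r^4(1-\chi)\rangle\big]^{1/4}\big[p\,\mathsf E1_S(1+h^2)(1-w)\big]^{3/4}.$$

The second bracket is bounded. The first is at most $CpEr^4$ by (2.4), and this tends to zero by (A). Let $\eta\to0$. □

**THEOREM 3.1.** *Assume* (1.1) *and* (1.2). *Fix $k$, and let $\delta\to0$, with $\delta=0$ allowed. Then almost linearity holds if and only if* (A), (R) *and* (T) *hold.*

**PROOF.** Under (2.1), $(a/2)pW\le N^*\le bpW$. By Lemma 2.1, these inequalities hold in general up to $o(1)$.

If (A), (R) and (T) hold, Lemma 3.2 gives $N\to0$ for each $M$.

Conversely, suppose that almost linearity holds. Since $\mathbf t$ is tight, $\|\mathbf m-B\mathbf t\|\to0$ in probability. Lemma 3.1 gives (A) and (R). Theorem 2.1 gives $pW=O(1)$. Lemma 3.2 now applies and gives $N^*\to0$, which implies (T). □

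### 3.3. Small balls

We compare (T) with the maximal density $D_k$ and with the potential

$$U_k(\mathbf x_1)=\int_{d\le c_0}(d\vee\delta)^{-k}\,\mu(d\mathbf x_2).$$

The following theorem is proved in Appendix B.

**THEOREM 3.2.** *Assume* (1.1), (1.2) *and* (A). *Fix $k$, and let $\delta\to0$.*

(i) *If $pE\min\{1,U_k(\mathbf x)\}\to0$, then* (T) *holds.*

(ii) *If* (T) *holds, then $pE\min\{1,D_k(\mathbf x)\}\to0$.*

**COROLLARY 3.1.** *Assume* (1.1) *and* (1.2), *and let $\delta\to0$, with $\delta=0$ allowed. Almost linearity holds for every fixed $k$ if and only if* (A) *and* (R) *hold and* (1.3) *holds for every $k$.*

**PROOF.** By Theorems 3.1 and 3.2, it suffices to show that $U_k\le CD_{k+1}$. If $\delta=0$ and $\mathbf x$ is an atom, both sides are infinite. Otherwise, sum over the radii $\rho_j=2^{-j}c_0$ that are at least $\delta$:

$$U_k(\mathbf x)\le\sum_j(2/\rho_j)^k\mu(\mathbf x,\rho_j)\le2^kD_{k+1}(\mathbf x)\sum_j\rho_j .\qquad\square$$

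**REMARK 3.1.** Under (1.2) and (A), $pP(d\le c_0)\to0$. Since $EU_k\le\delta^{-k}P(d\le c_0)$, condition (T) holds whenever $\delta\to0$ slowly enough. Theorem 3.1 and Lemma 3.1 then show that (3.1), for all $g$, is equivalent to (A) and (R).

## 4. Discussion

We consider the three conditions in turn.

### 4.1. Condition (A)

Theorem 3.2 of Hall and Li concerns $k=1$ and $\delta=0$. It assumes (1.1), a density, and $P(|s-1|\ge c)=o(1/p)$ for every $c$. It also assumes that, for some $c>0$,

$$E(s^{-1};\ s\le1-c)=o(1/p),\qquad E(|\sin\theta|^{-1};\ |\sin\theta|\le c)=o(1/p). \tag{4.1}$$

Its integrated conclusion implies that $\|\mathbf m-B\mathbf t\|\to0$ in probability.

**EXAMPLE 4.1.** Let

$$\mathbf x=(\sqrt p\,\varepsilon\mathbf e_J+\mathbf z)/\sqrt2 .$$

Here $\varepsilon$ is a random sign, $J$ is uniform on $\{1,\dots,p\}$, $\mathbf z$ is standard normal, and the three are independent. Then (1.1) holds and $\mathbf x$ has a smooth density.

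The variable $2\|\mathbf x\|^2$ is noncentral chi-squared with $p$ degrees of freedom and noncentrality $p$. Hence $s$ concentrates at 1 with exponentially small tails, (1.2) holds, and $Es^{-2}$ is bounded.

Outside an event of exponentially small probability, $|\cos\theta|\le0.6$. Given $\mathbf x_1$, the squared distance from $\mathbf x_2$ to the line through $\mathbf x_1$ is stochastically larger than $\chi^2_{p-1}/2$. So $E\sin^{-2}\theta$ is bounded. By the Cauchy–Schwarz inequality, (4.1) holds with $c=1/2$.

However, $J_1=J_2$ with probability $1/p$, and on that event $|\cos\theta|\to1/2$ in probability. Thus (A) fails. By Lemma 3.1, the conclusion of Hall and Li's theorem fails as well.

**REMARK 4.1.** The proof of Hall and Li's Lemma C.3 uses (A) without assuming it. Under (1.2), adding (A) restores their integrated conclusion, even in mean square. Indeed, $d\ge\sqrt a\,|\sin\theta|$ when $s_1,s_2\in[a,b]$. So (4.1) and (A) give $pEU_1\to0$ for the conditioned law, and (R) holds by the next subsection. The moment assumptions of Steinberger and Leeb (2018) imply (A), so their results are unaffected.

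### 4.2. Condition (R)

Every spherical law satisfies (R). So does every law satisfying (1.1) for which $s\to1$ in probability. To see this, subtract a constant so that $\psi(1)=0$. Then $\|E\mathbf x\psi(s)\|^2\le E\psi(s)^2\to0$. The matrix $E\mathbf x\mathbf x'\psi(s)$ has bounded operator norm, and its trace norm is at most $pEs|\psi(s)|=o(p)$. Its squared Frobenius norm is therefore $o(p)$, and $Es\psi(s)\to0$.

Condition (R) can fail when one predictor governs the scale of the others. An example is $\mathbf x=(\varepsilon,(1+\varepsilon/2)^{1/2}\mathbf z)$, with $\varepsilon$ a random sign and $\mathbf z$ an independent standard normal vector.

### 4.3. Condition (T)

Neither implication in Theorem 3.2 can be reversed. At the critical dimension, the shape of the support matters as well as the masses of balls.

**EXAMPLE 4.2.** Take $k=1$, $\delta=0$ and $\mathbf x=(\mathbf y,\mathbf w)$. Let $\mathbf y$ be uniform on $\{-1,1\}^{p-2}$, and let $\mathbf w$ be an independent standardized vector in the plane. We compare two laws for $\mathbf w$: the uniform law on a circle, and the natural law on the four-corner Cantor set of dimension one.

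Both laws give mass of order $\rho$ to a small disc of radius $\rho$ centered on the support. In both cases, therefore, (A) and (R) hold, $U_1=\infty$, and $D_1$ is exponentially small.

Almost every projection of the Cantor set has length zero, by Besicovitch's theorem [Mattila (1995), Chapter 18]. Changing $\mathbf y$ translates this null set by a normal variable that is independent of it. So, almost surely, only one value of $\mathbf y$ is compatible with $B'\mathbf x$. Hence $\|\mathbf m\|^2\ge p-2$, and almost linearity fails.

For the circle, use inequality (B.1) of Appendix B. Points with a different $\mathbf y$ contribute an exponentially small amount to the mean of the count $n_1$ defined there. Points with the same $\mathbf y$ contribute at most $2^{2-p}\bar f$, where $\bar f$ is the average over the slice of the arcsine density $f$ of the projection of $\mathbf w$. By Jensen's inequality,

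$$E\bar f^{1/2}\le E\int f^{3/2}=O(p^{1/4}),$$

uniformly in the slice width. Since $\min(1,v)\le v^{1/2}$, the last term of (B.1) is exponentially small. Thus (T) holds, and so does almost linearity.

## 5. Extension to discrete predictors

For discrete laws whose atoms are not too crowded, the gap between $U_k$ and $D_k$ disappears. Let $\mu\{\mathbf x\}$ be the probability of the observed value, and put $\xi=\delta^{-k}\mu\{\mathbf x\}$.

**THEOREM 5.1.** *Let $\mu$ be discrete and satisfy* (1.1), (1.2) *and* (A). *Fix $k$, and let $0<\delta\to0$. Suppose that $s\to1$ in probability and that*

$$pE(d^{-k};\ 0<d\le c_0)\to0. \tag{5.1}$$

(i) *Almost linearity holds if and only if $pE\min(1,\xi)\to0$.*

(ii) *If $|\log\xi|\to\infty$ in probability, then both $p^{-1}E\|\mathbf m\|^2$ and $P(\mathbf x^*=\mathbf x)$ equal $P(\xi>1)+o(1)$.*

**PROOF.** Condition (R) holds by subsection 4.2. For $\delta\le c_0$ we have $D_k\ge\xi$, and $pE(U_k-\xi)\to0$ by (5.1). Part (i) follows from Theorems 3.1 and 3.2.

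For (ii), the estimates of Appendix A allow us to assume (2.1). Choose $L\to\infty$ with $P(L^{-1}<\xi<L)\to0$.

Let $n_0$ be $\delta^{-k}$ times the mass of the points other than $\mathbf x$ that project into the cube of $\mathbf x$. By (2.5) and (5.1), $En_0=O(1)$. Since $P(\mathbf x^*\ne\mathbf x\mid\mathbf x,B)=n_0/(\xi+n_0)$,

$$P(\xi\ge L,\ \mathbf x^*\ne\mathbf x)=O(1/L).$$

Next put $r^*=\mathbf x'\mathbf x^*/p$. For $\epsilon,\eta>0$, the inequality $h\le\eta+h^2/\eta$ and (2.4) give

$$P(\xi\le L^{-1},\ |r^*|>\epsilon,\ \|\mathbf t\|\le M)\le\eta+\eta^{-1}E\big(Q;\ \xi(\mathbf x_1)\le L^{-1},\ |r|>\epsilon\big).$$

Pairs with $\mathbf x_1=\mathbf x_2$ contribute at most $C/L$ to the last expectation. The other pairs contribute $o(1)$, by Lemma 2.2, (5.1) and (A).

Letting $\eta\to0$ and then $M\to\infty$, we find that $r^*-1(\xi>1)\to0$ in probability. Now $r^*$ is bounded, $Er^*=p^{-1}E\|\mathbf m\|^2$, and $r^*\ge a$ when $\mathbf x^*=\mathbf x$. Both assertions follow. □

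For a cloud of $n$ equally weighted points satisfying these assumptions, the condition in (i) reads $n\delta^k/p\to\infty$. That is, a typical slice must contain many more than $p$ points.

**COROLLARY 5.1.** *Let the coordinates of $\mathbf x$ be independent, with a fixed common standardized law $q$ on finitely many values. Let $H$ and $\sigma^2$ be the mean and variance of $-\log q(x_1)$. Fix $k$ and $\epsilon>0$, let $0<\delta\to0$, and put $\ell=k\log(1/\delta)$.*

(i) *If $\ell\le(1-\epsilon)pH$, then almost linearity holds.*

(ii) *If $\ell\ge(1+\epsilon)pH$, then $P(\mathbf x^*=\mathbf x)\to1$.*

(iii) *If $\sigma>0$ and $\ell=pH+v\sigma\sqrt p$ for a fixed $v$, then $p^{-1}E\|\mathbf m\|^2\to\Phi(v)$, where $\Phi$ is the standard normal distribution function.*

**PROOF.** Take $a=1/2$ and $b=2$. By Hoeffding's inequality, $s-1$ and $r$ exceed any fixed level in absolute value only with exponentially small probability. For distinct points, $d\sqrt p$ is bounded away from zero. So the hypotheses of Theorem 5.1 hold.

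Moreover, $\ell-\log\xi$ is a sum of $p$ independent bounded variables, each with mean $H$ and variance $\sigma^2$. In case (i), Hoeffding's inequality makes $E\min(1,\xi)$ exponentially small. Cases (ii) and (iii) follow from Theorem 5.1(ii), the law of large numbers and the central limit theorem. □

Parts (ii) and (iii) have familiar relatives. These include the normal approximation in source coding [Strassen (1962)], the threshold in random number partitioning [Borgs, Chayes and Pittel (2001)] and all-or-nothing recovery in sparse regression [Reeves, Xu and Zadik (2019)]. Part (i) concerns a finer scale. Below the threshold, the nonlinear part of the regression explains only $o(1)$ of the total variance $p$.

## APPENDIX A

**Proof of Lemma 2.1.** (i) Let $O=\{s\notin[a,b]\}$. By (1.2), $P(O)=o(1/p)$. Put $\omega=P(O\mid B,\mathbf t)$, so that $E(\omega\mid B)=P(O)$. Let $\mathbf m_0$ be the regression under the conditioned law, with $\mathbf m_0=0$ if $\omega=1$. Then $\|\mathbf m_0\|^2\le bp$ and

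$$\mathbf m=(1-\omega)\mathbf m_0+E(\mathbf x1_O\mid B,\mathbf t).$$

Consequently,

$$E\|\mathbf m-\mathbf m_0\|^2\le2bpP(O)+2E(\|\mathbf x\|^2;O)\to0 .$$

Given $B$, restrict the original law of $(\mathbf t,\mathbf x,\mathbf x^*)$ to the event that neither twin lies in $O$. This restriction has mass $E\{(1-\omega)^2\mid B\}\ge1-2P(O)$. Its density with respect to the new law of $(\mathbf t,\mathbf x,\mathbf x^*)$ is $(1-\omega)\{1-P(O)\}\le1$. So the original and new laws differ by at most $2P(O)$ in total variation.

These bounds prove the assertion about convergence in probability and the assertion about $pW$. They also prove the one about $N^{1/2}$, because $\|\mathbf m_0-B\mathbf t\|^2\le2bp+2M^2\|B\|^2$ when $\|\mathbf t\|\le M$. For $N^*$, use in addition (1.2) and the bound

$$|\mathbf x'\mathbf x^*|\le C\{p+\min(\|\mathbf x\|^2,\|\mathbf x^*\|^2)\},$$

which holds for close pairs.

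Condition (A) is unaffected because $P(O)=o(1/p)$. Condition (R) is unaffected because $E(\|\mathbf x\|^2;O)\to0$.

(ii) Fix $p$, and take $\delta=2^{-j}$ with $j\to\infty$. The $\sigma$-fields generated by $(B,\mathbf t)$ increase to the one generated by $(B,B'\mathbf x)$. By martingale convergence, $\mathbf m$ converges in $L^2$, and so does the conditional expectation of every bounded function of $\mathbf x$. Testing against products of bounded continuous functions shows that the law of $(\mathbf t,\mathbf x,\mathbf x^*)$ converges weakly to its version for $\delta=0$. This argument applies to the unconditioned law as well.

We have $P(\|B'\mathbf x\|=M)=0$. Increase the radius of closeness to a value that is not an atom of the distance between the twins for $\delta=0$. Make the increase so small that $pW$ and $N^*$ change by less than $1/p$. Then $N$, $W$ and $N^*$ converge as $j\to\infty$, and it remains to choose $j=j(p)$ large enough. □

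## APPENDIX B

**Proof of Theorem 3.2.** Suppose first that $\delta>0$. Consider the points that project into the same cube as $\mathbf x$. Let $n_1$ be $\delta^{-k}$ times the mass of those that are close to $\mathbf x$, and let $n_2$ be $\delta^{-k}$ times the mass of the others. Then

$$W=E\Big(\frac{n_1}{n_1+n_2};\ \|\mathbf t\|\le M\Big).$$

By (2.5), $E(n_2\mid\mathbf x)\le C$.

(i) The operations of Lemma 2.1 increase $U_k$ by at most a factor of 2. So we may assume (2.1), and this also covers $\delta=0$.

On $\{\|\mathbf t\|\le M\}$ we have $n_1+n_2\ge h/C$. For $0<\epsilon\le1/2$,

$$h1(h<\epsilon)\le4\epsilon(h-1)^21(h\le4).$$

Splitting according to whether $h<\epsilon$ and using (2.7), we get

$$W\le C\epsilon(p^{-1}+W)+E\min(1,Cn_1/\epsilon). \tag{B.1}$$

By (2.5) and Jensen's inequality conditionally on $\mathbf x$, the last term is at most

$$C\epsilon^{-1}\big[E\min\{1,U_k(\mathbf x)\}+P(r\ge a/2)\big]=o(1/p).$$

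The probability on the left accounts for close pairs with $d>c_0$. Thus $\limsup pW\le2C\epsilon$ for every small $\epsilon$, and (T) follows.

(ii) Here we work with the original law. We show that, whenever $\delta\le c_0$ and $\sqrt k\,\delta\le M/2$,

$$E\big[\min\{1,D_k(\mathbf x)\};\ s\le b\big]\le CW. \tag{B.2}$$

Together with (1.2), this proves the assertion.

Fix $\lambda\in(0,1)$, and let $E_\lambda=\{s\le b,\ D_k>\lambda\}$. Measure radii in the metric $d$. Every point of $E_\lambda$ is the center of a ball of some radius $\rho\in[\delta,c_0]$ with mass greater than $\lambda\rho^k$. By the Vitali covering lemma [Mattila (1995), Theorem 2.1], there are countably many disjoint such balls whose fivefold enlargements cover $E_\lambda$. Call their centers $\mathbf c_j$ and their radii $\rho_j$.

Let $T$ be the union of the enlarged balls. Partition it into measurable sets $T_j$, with $T_j$ inside the $j$th enlarged ball. Any two points of $T_j$ are close, since $10c_0=\sqrt a/2$. Also $s\le4b$ on $T$, and

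$$\mu(T)\ge\mu(E_\lambda),\qquad \mu(T)\ge\lambda\sum_j\rho_j^k .$$

There is a constant $\epsilon_0>0$ such that $P(\|\mathbf t\|\le M\mid\mathbf x)\ge3\epsilon_0$ on $T$. By Markov's inequality, there is a constant $K\ge1$ such that, for $\mathbf x\in T_j$,

$$P\big(n_2>K\ \text{ or }\ \|B'(\mathbf x-\mathbf c_j)\|>K\rho_j\ \big|\ \mathbf x\big)\le\epsilon_0 .$$

Both constants depend only on $a,b,k,M$.

Given $B$ and $\epsilon\in(0,1)$, call a cube *light for $j$* if the part of $T_j$ projecting into it has mass at most $\epsilon\lambda\delta^k$. Since $\rho_j\ge\delta$, the ball of radius $K\rho_j$ about $B'\mathbf c_j$ meets at most $C(K\rho_j/\delta)^k$ cubes. The points of $T_j$ that project into this ball and into a light cube therefore have mass at most $C\epsilon\lambda K^k\rho_j^k$. The sum over $j$ is at most $C\epsilon K^k\mu(T)$. Choose $\epsilon$ so that $C\epsilon K^k\le\epsilon_0$.

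It follows that, with probability at least $\epsilon_0\mu(T)$, we have simultaneously

$$\|\mathbf t\|\le M,\qquad n_2\le K,\qquad n_1>\epsilon\lambda .$$

Hence

$$P\Big(\frac{n_1}{n_1+n_2}\ge\frac{\epsilon\lambda}{1+K},\ \|\mathbf t\|\le M\Big)\ge\epsilon_0\,\mu(E_\lambda).$$

Integration over $\lambda\in(0,1)$ gives (B.2).

For $\delta=0$, apply (B.2) with $\delta=2^{-j}$ and let $j\to\infty$. The left side increases to its value at $\delta=0$. Closeness is a closed condition, so the weak convergence established in Appendix A shows that the upper limit of $W$ is at most its value at $\delta=0$. □

## REFERENCES

BORGS, C., CHAYES, J. and PITTEL, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms* **19** 247–288.

DIACONIS, P. and FREEDMAN, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12** 793–815.

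DÜMBGEN, L. and DEL CONTE-ZERIAL, P. (2013). On low-dimensional projections of high-dimensional distributions. *IMS Collections* **9** 91–104.

EATON, M. L. (1986). A characterization of spherical distributions. *J. Multivariate Anal.* **20** 272–276.

HALL, P. and LI, K. C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* **21** 867–889.

KAUFMAN, R. (1968). On Hausdorff dimension of projections. *Mathematika* **15** 153–155.

LEEB, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. *Ann. Statist.* **41** 464–483.

LI, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86** 316–342.

LI, K. C. and DUAN, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17** 1009–1052.

MATTILA, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge Univ. Press.

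REEVES, G. (2017). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

REEVES, G., XU, J. and ZADIK, I. (2019). The all-or-nothing phenomenon in sparse linear regression. In *Proceedings of the 32nd Conference on Learning Theory.*

STEINBERGER, L. and LEEB, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* **24** 565–591.

STRASSEN, V. (1962). Asymptotische Abschätzungen in Shannons Informationstheorie. In *Transactions of the Third Prague Conference on Information Theory* 689–723.
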